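\documentclass[preprint,12pt]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{fullpage}
\usepackage{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\der}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cara}[1]{\mathbf{1}_{#1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Dec}{Dec}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{defin}[prop]{Definition}
\newtheorem{theo}[prop]{Theorem}
\newtheorem{cor}[prop]{Corollary}

\begin{document}
\begin{frontmatter}

\title{A sharp cumulant threshold for the mixing coefficient
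\texorpdfstring{$\beta_{p,\infty}$}{beta(p,infinity)} and for tail triviality of point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study when the truncated intensity functions of a stationary point process on $\R^d$ control the mixing coefficient $\beta_{p,\infty}(r)$, in which one of the two regions may have arbitrary volume. Suppose that the reduced factorial cumulant measure of each order $n\geq 2$ has total variation at most $a^n n!$. If $a<1/2$, then $\beta_{p,\infty}(r)\to0$ and the tail $\sigma$-algebra is trivial. For every $a>1/2$ and every $d$, we construct a process that satisfies the bound and whose tail determines an entire Poisson subprocess. It has bounded intensity functions and its coefficients $\beta_{p,q}(r)$ decay exponentially for all finite $p$ and $q$, but $\beta_{p,\infty}(r)$ stays away from zero. The case $a=1/2$ is left open.
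\end{abstract}

\end{frontmatter}

\section{Introduction}

Limit theorems for spatial point processes often rest on one of two kinds of weak dependence. The first is a bound on the $\alpha$-mixing or $\beta$-mixing coefficients. The second, Brillinger mixing, asks that the truncated intensity functions be integrable. Heinrich and Pawlas \cite{HP} derived Brillinger mixing from conditions on the $\beta$-mixing coefficients. In the opposite direction, Poinas \cite{Poinas} showed under an exponential moment condition that, for disjoint bounded sets $A$ and $B$,
\begin{equation}\label{eq:poinas}
\beta(\F(A),\F(B))\leq\sum_{m,n\geq1}\frac{2^{m+n-1}}{m!\,n!}\int_{A^m\times B^n}|\rho_{m+n}(x,y)-\rho_m(x)\rho_n(y)|\der x\der y,
\end{equation}
where the $\rho_n$ are the intensity functions. For determinantal processes he deduced a bound on $\beta_{p,q}(r)$, the coefficient for sets of volumes $p$ and $q$ at distance $r$. That bound is exponential in $p+q$. As he points out, it says nothing about $\beta_{p,\infty}(r)$, which is the coefficient most limit theorems require. For associated processes, a bound on $\alpha_{p,\infty}(r)$ is available \cite{PDL}.

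We ask how strong an assumption on the intensity functions must be to reach $q=\infty$. Let $\tau_n$ be the total variation of the $n$-th reduced factorial cumulant measure of a stationary process. Following Heinrich \cite{H16}, the process is called strongly Brillinger mixing if, for some $a>0$,
\begin{equation}\label{eq:SB}
\tau_n\leq a^n\,n!\qquad\text{for all }n\geq2.
\end{equation}
We show that the answer depends on the value of $a$, and that the threshold is the inverse of the base $2$ in \eqref{eq:poinas}. For $a<1/2$, a short argument gives $\beta_{p,\infty}(r)\to0$. Our main result is that this fails for every $a>1/2$, in every dimension, even if the cumulant measures decay exponentially in space. In our example the right-hand side of \eqref{eq:poinas} is at most $e^{C(p+q)-cr}$, and yet the exact positions of a positive fraction of the points can be read from the configuration arbitrarily far away.

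The closest earlier counterexample that we know of is also due to Heinrich \cite{H18}, who built Brillinger mixing processes that are not ergodic. They are mixtures of distinct laws with the same moment measures, a mechanism that \eqref{eq:SB} excludes. In \cite{H16}, strong Brillinger mixing is proved for stationary $\alpha$-determinantal processes with an integrable kernel, and the triviality of their tail is presented as a consequence. Our example shows that \eqref{eq:SB} alone does not imply a trivial tail; it does not contradict the conclusion for those particular processes. Point processes with very strong rigidity are known, such as the hyperplane intersection processes of Klatt and Last \cite{KL}, but these have long-range correlations. For stationary sequences, examples that are determined by their two-sided tail were given by Ornstein and Weiss \cite{OW} and, with strong mixing, by Burton, Denker and Smorodinsky \cite{BDS}. From that line of work we take the idea of storing redundant information at infinitely many scales. The way we store it is inspired by random binning \cite{Cover} and by fountain codes \cite{Luby}. The new difficulty is to hide this information from the cumulants of all orders at once, down to the constant $1/2$.

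Section \ref{sec:prelim} fixes the notation and describes the algebra of generating functionals in which we work. Section \ref{sec:upper} contains the bound on $\beta_{p,\infty}$. The example is constructed and analysed in Section \ref{sec:example}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Truncated intensity functions}

All point processes are simple, live on $\R^d$, and are assumed to have bounded intensity functions $\rho_n$ of every order $n\geq1$; these are the densities of the factorial moment measures \cite{DVJ}. We write $\mu$ for Lebesgue measure and $|\cdot|$ for the cardinality of a finite set. Both $\dist$ and $\diam$ are Euclidean, and ``sup-distance'' refers to the norm $\|\cdot\|_\infty$. We set $I=[0,1)^d$ and $I_z=z+I$ for $z\in\Z^d$.

\begin{defin}
The truncated intensity functions $\gamma_n$ are defined recursively by
$$\rho_n(x_1,\dots,x_n)=\sum_{\pi}\prod_{P\in\pi}\gamma_{|P|}\big((x_i)_{i\in P}\big),$$
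where $\pi$ runs over the partitions of $\{1,\dots,n\}$. For a stationary process and $r\geq0$, we put
$$\tau_n(r)=\int_{I\times(\R^d)^{n-1}}|\gamma_n(x)|\,\cara{\{\diam x\geq r\}}\der x\qquad\text{and}\qquad\tau_n=\tau_n(0).$$
\end{defin}

When $\tau_n$ is finite, stationarity implies that replacing $I$ by a Borel set $A$ multiplies the integral by $\mu(A)$.

\subsection{Mixing}

Let $\F(A)$ be the $\sigma$-algebra generated by $X\cap A$, and let $X'$ be an independent copy of $X$. Then
$$\beta(\F(A),\F(B))=\sup_{\mathcal D}\big|\Prob\big((X\cap A,X\cap B)\in\mathcal D\big)-\Prob\big((X\cap A,X'\cap B)\in\mathcal D\big)\big|\in[0,1],$$
the supremum being over measurable sets of pairs of configurations. The coefficient $\beta_{p,q}(r)$ is the supremum of this quantity over bounded Borel sets with $\mu(A)\leq p$, $\mu(B)\leq q$ and $\dist(A,B)>r$, and $\beta_{p,\infty}(r)=\sup_q\beta_{p,q}(r)$. Allowing $B$ to be unbounded does not change $\beta_{p,\infty}(r)$, because the total variation distance on a $\sigma$-algebra can be computed on a generating algebra.

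The tail of $X$ is the intersection of the $\F(\R^d\setminus A)$ over all bounded $A$. If $\beta_{p,\infty}(r)\to0$ for every $p$, then the tail is independent of $\F(A)$ for every bounded $A$, so it is trivial.

\subsection{Generating functionals}

We use a normed version of Ruelle's algebraic formalism \cite[Chapter 4]{Ruelle}. Fix a bounded Borel set $W$ and $R>0$. Let $\mathcal A_R$ be the space of series
$$F(u)=\sum_{n\geq0}\frac1{n!}\int_{W^n}u(x_1)\cdots u(x_n)\,F_n(\mathrm dx)\quad\text{such that}\quad\|F\|_R:=\sum_{n\geq0}\frac{R^n}{n!}|F_n|(W^n)<\infty.$$
The coefficients $F_n$ are symmetric signed measures, with variations $|F_n|$. The variable $u$ is a measurable function that vanishes outside $W$ and satisfies $|u|\leq R$. The functional $F$ determines its coefficients, and $|F(u)|\leq\|F\|_R$. Under pointwise multiplication $\mathcal A_R$ is a commutative Banach algebra, since the $n$-th coefficient of $FF'$ is the symmetrization of $\sum_k\binom nk F_k\otimes F'_{n-k}$. If the coefficients depend measurably on a parameter, the norm of an integral over that parameter is at most the integral of the norms.

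For $A\subset W$, the generating functional
$$G_A(u)=\E\prod_{x\in X\cap A}(1+u(x))$$
has coefficients $\cara{A^n}\rho_n\der x$, and $\|G_A\|_R=\E[(1+R)^{|X\cap A|}]$. Let $S_A$ be the series with coefficients $\cara{A^n}\gamma_n\der x$, $n\geq1$. By the definition of $\gamma_n$, it is the only series without constant term such that $G_A=\exp S_A$ coefficient by coefficient. If $W$ is the disjoint union of $A$ and $B$, we put $S^\times=S_W-S_A-S_B$. This is the part of $S_W$ carried by the tuples that meet both $A$ and $B$, and
\begin{equation}\label{eq:factor}
G_W-G_AG_B=G_AG_B\,(\exp S^\times-1).
\end{equation}
If $X$ is stationary and $\dist(A,B)>r$, each such tuple has a coordinate in $A$ and diameter at least $r$. Hence, for $\mu(A)\leq p$,
\begin{equation}\label{eq:cross}
\|S^\times\|_R\leq p\sum_{n\geq2}\frac{R^n}{(n-1)!}\,\tau_n(r).
\end{equation}

\begin{lem}\label{lem:shift}
The formula $(\Theta F)(v)=F(v-\cara W)$ defines an algebra homomorphism from $\mathcal A_2$ to $\mathcal A_1$, with $\|\Theta F\|_1\leq\|F\|_2$. If $W$ is the disjoint union of $A$ and $B$ and $\E[3^{|X\cap W|}]<\infty$, then
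$$\|\Theta(G_AG_B)\|_1=1\qquad\text{and}\qquad\beta(\F(A),\F(B))=\tfrac12\|\Theta(G_W-G_AG_B)\|_1.$$
\end{lem}

\begin{proof}
The first assertion follows by expanding $\prod_{i\leq n}(v(x_i)-1)$ into $2^n$ monomials. For a finite point process $Z$ in $W$, the $n$-th coefficient of $v\mapsto\E\prod_{x\in Z}v(x)$ is $n!$ times the law, restricted to $\{|Z|=n\}$, of the points of $Z$ listed in random order. Such a functional therefore has norm $1$ in $\mathcal A_1$, and the distance between two of them is twice the total variation distance between the laws. Apply this to $X\cap W$ and to $(X\cap A)\cup(X'\cap B)$.
\end{proof}

In this notation, the right-hand side of \eqref{eq:poinas} is $\frac12\|G_W-G_AG_B\|_2$.

To take logarithms we use the criterion of Koteck\'y and Preiss \cite{KP}, in the form given by Ueltschi. A polymer is a non-empty finite connected subset of $\Z^d$. At most $(2d)^{2s}$ polymers of size $s$ contain a given site \cite[Section 4.2]{Ueltschi}.

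\begin{prop}[{\cite[Theorem 1]{Ueltschi}}]\label{prop:KP}
There are real numbers $\varphi(\Gamma_1,\dots,\Gamma_s)$, symmetric in the polymers $\Gamma_i$ and equal to zero unless their intersection graph is connected, with the following property. If weights $v(\Gamma)$ satisfy $\sum_\Gamma|v(\Gamma)|e^{|\Gamma|}<\infty$ and $\sum_{\Gamma\ni z}|v(\Gamma)|e^{|\Gamma|}\leq1$ for all $z\in\Z^d$, then
$$\sum_{s\geq0}\frac1{s!}\sum_{\substack{\Gamma_1,\dots,\Gamma_s\\ \text{pairwise disjoint}}}\prod_{i=1}^sv(\Gamma_i)=\exp\Big(\sum_{s\geq1}\sum_{\Gamma_1,\dots,\Gamma_s}\varphi(\Gamma_1,\dots,\Gamma_s)\prod_{i=1}^sv(\Gamma_i)\Big),$$
and, for every $\Gamma_1$,
$$\sum_{s\geq1}s\sum_{\Gamma_2,\dots,\Gamma_s}|\varphi(\Gamma_1,\dots,\Gamma_s)|\prod_{i=2}^s|v(\Gamma_i)|\leq e^{|\Gamma_1|}.$$
\end{prop}

\section{\texorpdfstring{$\beta$}{Beta}-mixing of point processes with small truncated intensities}\label{sec:upper}

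The factor $G_AG_B$ in \eqref{eq:factor} is typically exponentially large in $\mathcal A_2$, but it has norm $1$ once $\Theta$ has been applied. Factoring out a probability law in this way is a classical device in Poisson approximation, going back to Le Cam \cite{LeCam}. Here it gives the following bound.

\begin{theo}\label{th:upper}
If $A,B$ are disjoint bounded Borel sets and $\E[3^{|X\cap(A\cup B)|}]<\infty$, then
\begin{equation}\label{eq:upper}
\beta(\F(A),\F(B))\leq\sum_{m,n\geq1}\frac{2^{m+n}}{m!\,n!}\int_{A^m\times B^n}|\gamma_{m+n}(x,y)|\der x\der y.
\end{equation}
If $X$ is stationary and $\sum_n2^n\tau_n/(n-1)!<\infty$, then its tail is trivial and, for all $p>0$,
\begin{equation}\label{eq:upperinf}
\beta_{p,\infty}(r)\leq p\sum_{n\geq2}\frac{2^n}{(n-1)!}\,\tau_n(r)\underset{r\to\infty}{\longrightarrow}0.
\end{equation}
\end{theo}

\begin{proof}
Let $W=A\cup B$. The right-hand side of \eqref{eq:upper} is $\Delta=\|S^\times\|_2$, and we may assume that $\Delta\leq1$. Then \eqref{eq:factor} holds in $\mathcal A_2$, and Lemma \ref{lem:shift} gives
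$$\beta(\F(A),\F(B))\leq\tfrac12\|\Theta(G_AG_B)\|_1\,\|\exp S^\times-1\|_2\leq\tfrac12(e^\Delta-1)\leq\Delta.$$
In the stationary case the moment condition is automatic, because $\|G_W\|_2\leq\exp\|S_W\|_2$ and $\|S_W\|_2\leq\mu(W)\sum_n2^n\tau_n/n!$. So \eqref{eq:upperinf} follows from \eqref{eq:cross} and dominated convergence, and it implies that the tail is trivial.
\end{proof}

\section{A strongly Brillinger mixing process with a non-trivial tail}\label{sec:example}

The main theorem says that the number $2$ in the hypothesis of Theorem \ref{th:upper} cannot be lowered, even in exchange for exponential decay in space.

\begin{theo}\label{th:main}
Let $d\geq1$ and $0<R<2$. There is a stationary simple point process $X$ on $\R^d$, with bounded intensity functions and with $\E[s^{|X\cap A|}]<\infty$ for all $s\geq1$ and all bounded $A$, that has the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
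\item Its truncated intensity functions satisfy
$$\sum_{n\geq1}\frac{R^n}{(n-1)!}\int_{I\times(\R^d)^{n-1}}e^{\diam x}\,|\gamma_n(x)|\der x<\infty.$$
\item There is a constant $C$ such that the right-hand side of \eqref{eq:poinas} is at most $e^{C(p+q)-r/2}$ whenever $\mu(A)\leq p$, $\mu(B)\leq q$ and $\dist(A,B)>r$. Thus $\beta_{p,q}(r)\leq e^{C(p+q)-r/2}$.
\item $X$ contains a stationary Poisson process of intensity at least $1/2$ which, up to null sets, is measurable with respect to the tail of $X$.
\item For all $p,\varepsilon>0$, we have $\liminf_{r\to\infty}\beta_{p,\,r^{d+\varepsilon}}(r)\geq1-e^{-p/2}$. In particular, $\beta_{p,\infty}(r)\geq1-e^{-p/2}$ for every $r$.
\end{enumerate}
\end{theo}

The construction starts from a Poisson process whose points carry hidden marks. We add small clusters of points, each of which displays one random hash bit of the marks in a large cube. The bit is displayed as the parity of a random subset of $\ell$ points. An observer reads it with little error, whereas its effect on the generating functional has norm of order $(R/2)^\ell$. This is where the assumption $R<2$ is used. After defining the process we prove three lemmas: one bounds the cumulants, and two show that the hash bits determine the marks.

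\subsection{Construction}\label{sec:construction}

Fix an integer $\kappa\geq(8d^2e^7)^{4\cdot5^d}$ depending only on $d$, and write $\Z_\kappa=\Z/\kappa\Z$. Let $\lambda$ be a large multiple of $4$, and set
$$\ell=\Big\lceil\frac{\log(9\lambda)}{\log(2/R)}\Big\rceil,\qquad\delta=\lambda^{-2},\qquad\bar\rho=1+\lambda(\ell+2),\qquad L_k=\lambda^{8k^2}\quad(k\geq0).$$
We take $\lambda$ so large, depending on $d$ and $R$, that $11\delta<1$, that $\bar\rho\leq\lambda^{5/4}$, and that Lemma \ref{lem:good} below holds.

\medskip\noindent\emph{Anchors.}
Let $\Psi$ be a Poisson process of intensity $1$ on $\R^d$. Its points, the anchors, carry independent uniform marks $\xi(y)\in\Z_\kappa$. We set $\xi=0$ outside $\Psi$. For a function $g:\R^d\to\Z_\kappa$ with locally finite support and a bounded set $U$, we write $g(U)=\sum_{y\in U}g(y)$.

\medskip\noindent\emph{Hash bits.}
A word is a finite sequence of elements of $\Z_\kappa$. There are countably many words. We can therefore attach to each $t\in I$, in a measurable way, a level $k(t)\geq1$ and signs $f_t(w)\in\{-1,1\}$ indexed by the words, so that for $t$ uniform in $I$ all these variables are independent, the signs are uniform, and $k(t)=k$ has probability $2^{-k}$.

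A pair $c=(x,t)\in\R^d\times I$ of level $k(t)=k$ has a block $Q_c=x+[0,L_k)^d$. We divide this block into $L_k^{2d}$ half-open cubic cells of side $1/L_k$. The word $w_c(g)$ lists the sums $g(U)$ over the cells $U$, in lexicographic order. It is additive in $g$, and it depends on $t$ only through the level. We call $c$ active if at least $L_k^d/2$ of its cells contain an anchor, and we put
$$H(c)=f_t(w_c(\xi))\,\cara{\{c\text{ is active}\}}\in\{-1,0,1\}.$$

\medskip\noindent\emph{Checks.}
Let $\Phi$ be a Poisson process on $\R^d\times I$ with intensity $\lambda\der c=\lambda\der x\der t$, independent of $(\Psi,\xi)$. Its points are the checks. A check $c=(x,t)$ has a cluster of $\ell+2$ points,
$$x,\qquad x+\delta(2e_1+t),\qquad x+\delta(10e_1+V_{c,i})\quad(1\leq i\leq\ell),$$
where $e_1$ is the first basis vector and the $V_{c,i}$ are independent and uniform in $I$. The last $\ell$ points are called optional. Each anchor is regarded as a cluster with a single point. Let $X^+$ be the union of all the clusters. It is a Poisson cluster process of intensity $\bar\rho$.

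Given all these variables, each check $c$ independently draws a set $T\subset\{1,\dots,\ell\}$ with probability
\begin{equation}\label{eq:parity}
2^{-\ell}\big(1+(-1)^{|T|}H(c)\big)
\end{equation}
and deletes its optional points with index outside $T$. We define $X$ as the set of the remaining points of $X^+$. For an active check, $(-1)^{|T|}=H(c)$ almost surely.

\medskip
The process $X$ is simple, and it is stationary because the construction commutes with translations. Any $j$ distinct points of a single cluster have a bounded joint intensity, since the displacements from $x$ are independent and have bounded densities. So $X^+$, and with it $X\subset X^+$, has bounded intensity functions. A cluster with $j$ points in $A$ satisfies $s^j-1\leq s^{\ell+2}j$ for $s\geq1$, so the exponential formula for Poisson processes gives
\begin{equation}\label{eq:expmom}
\E[s^{|X\cap A|}]\leq\E[s^{|X^+\cap A|}]\leq\exp\big(s^{\ell+2}\bar\rho\,\mu(A)\big).
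\end{equation}

\subsection{Bound on the truncated intensities}

\begin{lem}\label{lem:cumulants}
The process $X$ satisfies
$\displaystyle\ \sum_{n\geq1}\frac{R^n}{n!}\int_{I\times(\R^d)^{n-1}}e^{\diam x}|\gamma_n(x)|\der x<\infty$.
\end{lem}

\begin{proof}
Fix a bounded Borel set $W\supset I$. We compute $S_W$ and bound it uniformly in $W$.

\medskip\noindent\emph{Step 1: the generating functional.}
Let $\bar u(x)=\int_Iu(x+\delta(10e_1+y))\der y$. By \eqref{eq:parity}, given $(\Psi,\xi)$, the points kept by a check $c=(x,t)$ have generating functional $F_c+H(c)b_c$, where
\begin{align*}
F_c(u)&=(1+u(x))\big(1+u(x+\delta(2e_1+t))\big)\big(1+\bar u(x)/2\big)^\ell,\\
b_c(u)&=(1+u(x))\big(1+u(x+\delta(2e_1+t))\big)\big(-\bar u(x)/2\big)^\ell.
\end{align*}
Both involve only the values of $u$ on $x+I$. By the choice of $\ell$,
\begin{equation}\label{eq:bc}
\|F_c\|_R\leq9\cdot2^\ell\qquad\text{and}\qquad\lambda\|b_c\|_R\leq9\lambda(R/2)^\ell\leq1.
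\end{equation}
For a bounded function $\psi$ of $(\Psi,\xi)$, write
$$\E_u[\psi]=e^{-\int u}\,\E\Big[\psi\prod_{y\in\Psi}(1+u(y))\Big].$$
If $\psi$ depends only on the marked anchors in some set, then the integral and the product may be restricted to that set. Consequently $\E_u$ factorizes over functions of the marked anchors in disjoint sets. Conditioning on $(\Psi,\xi)$, we obtain
\begin{equation}\label{eq:GZ}
G_W(u)=\exp\Big(\int u+\lambda\int(F_c(u)-1)\der c\Big)\,Z(u),\qquad Z(u)=\E_u\Big[\exp\Big(\lambda\int H(c)b_c(u)\der c\Big)\Big].
\end{equation}

Let $\bar Q_c$ be the polymer $\{z\in\Z^d:I_z\cap Q_c\neq\emptyset\}$. For a polymer $\Gamma$, let $\mathcal Q_n(\Gamma)$ be the set of tuples $(c_1,\dots,c_n)$ such that the $\bar Q_{c_j}$ have union $\Gamma$ and a connected intersection graph. Define
$$\zeta_\Gamma(u)=\sum_{n\geq1}\frac{\lambda^n}{n!}\int_{\mathcal Q_n(\Gamma)}\E_u\Big[\prod_{j=1}^nH(c_j)\Big]\prod_{j=1}^nb_{c_j}(u)\der c_1\cdots\mathrm dc_n.$$
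Expand the exponential in $Z(u)$. The expansion converges absolutely, as $|H|\leq1$ and $\int|b_c(u)|\der c<\infty$. Splitting each tuple into the connected components of its intersection graph, and factorizing $\E_u$, gives
\begin{equation}\label{eq:polymer}
Z(u)=\sum_{s\geq0}\frac1{s!}\sum_{\substack{\Gamma_1,\dots,\Gamma_s\\ \text{pairwise disjoint}}}\prod_{i=1}^s\zeta_{\Gamma_i}(u).
\end{equation}

\medskip\noindent\emph{Step 2: the norm of $\zeta_\Gamma$.}
Let $I_\Gamma=\bigcup_{z\in\Gamma}I_z$. For $(c_1,\dots,c_n)\in\mathcal Q_n(\Gamma)$, with $c_j=(x_j,t_j)$, put $m=\E[\prod_jH(c_j)\mid\Psi]$. Then
\begin{equation}\label{eq:Eu}
\Big\|u\mapsto\E_u\Big[\prod_jH(c_j)\Big]\Big\|_R\leq e^{R|\Gamma|}\,\E\big[|m|\,(1+R)^{|\Psi\cap I_\Gamma|}\big].
\end{equation}
Fix $\Psi$, the positions $x_j$ and the levels $k(t_j)$. These data determine whether the tuple is in $\mathcal Q_n(\Gamma)$ and which $c_j$ are active. If some $c_j$ is not active, then $m=0$. Suppose that all are active, and write $\langle\cdot\rangle$ for the average over $t_1,\dots,t_n$ with the given levels. Under this average the $f_{t_j}(w)$ are independent uniform signs. Hence, if $\xi'$ is a second, independent marking of $\Psi$,
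$$\langle m^2\rangle=\Prob\big(w_{c_j}(\xi)=w_{c_j}(\xi')\text{ for all }j\ \big|\ \Psi\big).$$
Go through the blocks $Q_{c_j}$ by decreasing size, and select each one that is disjoint from those already selected. Every block meets a selected block that is at least as large. So $I_\Gamma$ is covered by the selected blocks dilated by a factor $5$ about their centres, and their total volume is at least $5^{-d}|\Gamma|$. Since they are active, they contain at least $5^{-d}|\Gamma|/2$ disjoint cells with an anchor. Given $\Psi$, the sums of $\xi-\xi'$ over these cells are independent and uniform in $\Z_\kappa$. Therefore
$$\langle|m|\rangle\leq\langle m^2\rangle^{1/2}\leq\kappa^{-|\Gamma|/(4\cdot5^d)}\leq(8d^2e^7)^{-|\Gamma|}.$$
Each $x_j$ lies in $I_\Gamma$, and $\E[(1+R)^{|\Psi\cap I_\Gamma|}]=e^{R|\Gamma|}$. Together with \eqref{eq:bc} and \eqref{eq:Eu}, this yields
$$\|\zeta_\Gamma\|_R\leq\sum_{n\geq1}\frac{|\Gamma|^n}{n!}\,e^{2R|\Gamma|}(8d^2e^7)^{-|\Gamma|}\leq(8d^2e^2)^{-|\Gamma|}.$$

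\medskip\noindent\emph{Step 3: the logarithm.}
Put $v(\Gamma)=e^{|\Gamma|}\|\zeta_\Gamma\|_R$. For every site $z$,
$$\sum_{\Gamma\ni z}v(\Gamma)e^{|\Gamma|}\leq\sum_{s\geq1}(2d)^{2s}(8d^2)^{-s}=1.$$
Moreover $\zeta_\Gamma=0$ unless $I_\Gamma+I$ meets $W$, that is, unless $\Gamma$ contains one of finitely many sites. Proposition \ref{prop:KP} thus applies both to $v$ and to the weights $\zeta_\Gamma(u)$. Applied to $v$, and by the symmetry of $\varphi$, it gives
\begin{equation}\label{eq:clusterbound}
\sum_{s\geq1}\ \sum_{\Gamma_1\cup\dots\cup\Gamma_s\ni z}|\varphi(\Gamma_1,\dots,\Gamma_s)|\prod_{i=1}^se^{|\Gamma_i|}\|\zeta_{\Gamma_i}\|_R\leq\sum_{\Gamma_1\ni z}v(\Gamma_1)e^{|\Gamma_1|}\leq1.
\end{equation}
Applied to $\zeta_\Gamma(u)$, and combined with \eqref{eq:GZ} and \eqref{eq:polymer}, it shows that $G_W$ is the exponential of
\begin{equation}\label{eq:SW}
\int u+\lambda\int(F_c(u)-1)\der c+\sum_{s\geq1}\sum_{\Gamma_1,\dots,\Gamma_s}\varphi(\Gamma_1,\dots,\Gamma_s)\prod_{i=1}^s\zeta_{\Gamma_i}(u).
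\end{equation}
By \eqref{eq:clusterbound}, this series converges in $\mathcal A_R$. It has no constant term, so it is $S_W$.

We now bound the contribution of each term of \eqref{eq:SW} to
$$\sum_{n\geq1}\frac{R^n}{n!}\int_{I\times W^{n-1}}e^{\diam x}|\gamma_n(x)|\der x.$$
The first term contributes $R$. In the second, only pairs with position in $[-1,1]^d$ matter, and they contribute at most $9\lambda\,2^{d+\ell}e^{\sqrt d}$. In the third, $\Gamma=\Gamma_1\cup\dots\cup\Gamma_s$ is connected whenever $\varphi\neq0$, and the coefficients of $\prod_i\zeta_{\Gamma_i}$ are carried by tuples of points of $I_\Gamma+I$. Such a tuple has diameter at most $\sum_i|\Gamma_i|+2\sqrt d$, and it can have a point in $I$ only if $\Gamma$ meets $\{-1,0\}^d$. By \eqref{eq:clusterbound}, the third term contributes at most $2^de^{2\sqrt d}$. None of these bounds depends on $W$, so we can let $W$ increase to $\R^d$.
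\end{proof}

\subsection{Recovery of the marks}

In this subsection, $C$ denotes constants that depend only on $d$.

An observer of $X$ is not told which points belong to which cluster. We call a pair $c=(x,t)\in\R^d\times I$ a reading if both $x$ and $x+\delta(2e_1+t)$ are in $X$, and we define its sign by
$$\sigma(c)=(-1)^{|X\cap(x+\delta(10e_1+I))|}.$$
Every check is a reading. We call $c$ spoiled in either of two cases:
\begin{itemize}
\item $c$ is not a check, but $x$ and $x+\delta(2e_1+t)$ are both in $X^+$;
\item $c$ is a check, and $x+\delta(10e_1+I)$ contains a point of another cluster of $X^+$.
\end{itemize}
A reading that is not spoiled is a check, and if it is active then $\sigma(c)=f_t(w_c(\xi))$.

Within one cluster, only the two non-optional points have first coordinates that differ by an amount in $[2\delta,3\delta)$. So both kinds of spoiled pair involve two different clusters. By the Mecke formula, spoiled pairs have an intensity with respect to $\mathrm dx\der t$ of at most
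\begin{equation}\label{eq:spoiled}
\bar\rho^2\delta^d+\lambda\bar\rho\,\delta^d\leq2\lambda^{1/2}.
\end{equation}

Given $k\geq1$ and $z\in\Z^d$, we use the notation
\begin{gather*}
L=L_k,\qquad\Lambda=z+[-L,L)^d,\qquad J=z+[-L/2,-L/4)^d,\\
M=\lambda2^{-k}(L/4)^d,\qquad D=4^{2-k}(2L)^d.
\end{gather*}
Let $\mathcal C$ be the set of checks, and $\mathcal R\supset\mathcal C$ the set of readings, that have level $k$ and position in $J$. Their blocks contain $z+[-L/4,L/2)^d$ and are contained in $\Lambda$. The variable $|\mathcal C|$ is Poisson with mean $M$. The integer $D$ is the number of errors that these checks will correct.

Put $N_0(z)=|\Psi\cap I_z|$. By induction on $k\geq1$, we say that $z$ is $k$-good if the following five conditions hold, and we put $N_k(z)=|X^+\cap I_z|\,\cara{\{z\text{ is not }k\text{-good}\}}$.
\begin{enumerate}[label=(\alph*)]
\item $M/2\leq|\mathcal C|\leq2M$, and at most $M/100$ spoiled pairs have level $k$ and position in $J$.
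\item Every check in $\mathcal C$ is active.
\item If $h:\R^d\to\Z_\kappa$ satisfies $|\supp h|\leq2D$ and $w_c(h)\neq0$ for at least $M/8$ checks $c\in\mathcal C$, then $f_t(w_c(\xi+h))\neq f_t(w_c(\xi))$ for more than $M/32$ checks $c=(x,t)\in\mathcal C$.
\item No point of $X^+\cap I_z$ is within sup-distance $1/L$ of an anchor other than itself.
\item $\sum_{z'\in\Lambda\cap\Z^d}N_{k-1}(z')\leq D/2$.
\end{enumerate}
These conditions do not involve the deletions. By induction, $N_k(z)$ is a function of the marked anchors and of the checks, with their variables $V_{c,i}$, located within sup-distance $2L_k$ of $z$.

\begin{lem}\label{lem:good}
If $\lambda$ is large enough, then for all $k\geq1$ and $z\in\Z^d$,
$$\Prob(z\text{ is not }k\text{-good})\leq4^{-k}\qquad\text{and}\qquad\E[N_k(z)]\leq4^{-k}.$$
\end{lem}

\begin{proof}
We argue by induction on $k$, starting from $\E[N_0(z)]=1$. The number of points of $X^+$ in a cube of side $2$ is at most the number of anchors in it, plus $\ell+2$ times the number of checks in a cube of side $3$. Its fourth moment is therefore at most $C\bar\rho^4\leq C\lambda^5$. We bound the probability that each condition fails.

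(a) By Chebyshev's inequality, the bounds on $|\mathcal C|$ fail with probability at most $4/M$. By \eqref{eq:spoiled}, the number of spoiled pairs has mean at most $M/200$ for large $\lambda$. It is a sum over the unit cubes of $J$ of variables that have second moment at most $C\lambda^5$ and a range of dependence at most $C$. So it exceeds $M/100$ with probability at most $C\lambda^5L^d/M^2\leq C\lambda^34^kL^{-d}$.

(b) The number of cells of a given block that contain an anchor is binomial, with mean $L^{2d}(1-e^{-L^{-d}})\geq3L^d/4$. By Chernoff's bound it is less than $L^d/2$ with probability at most $e^{-L^d/24}$. Since $\Phi$ is independent of $\Psi$, condition (b) fails with probability at most $Me^{-L^d/24}\leq C\lambda L^{-d}$.

(c) Condition on $(\Psi,\xi)$ and on the positions of the checks in $\mathcal C$, and assume that $|\mathcal C|\leq2M$. The hyperplanes that bound their cells cut $\R^d$ into at most $(5ML^2)^d$ half-open boxes, possibly unbounded. For $h$ supported on one point, the family $(w_c(h))_{c\in\mathcal C}$ depends only on the box containing that point and on the value of $h$ there. By additivity, as $h$ ranges over the functions with $|\supp h|\leq2D$, this family takes at most $(\kappa(5ML^2)^d)^{2D}$ values. The logarithm of this number is at most
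$$C4^{-k}L^d\,k^2\log\lambda\leq M/128,$$
where the inequality holds for all $k$ once $\lambda$ is large. Fix one family, with $n\geq M/8$ non-zero words. The number of checks with $f_t(w_c(\xi)+w_c(h))\neq f_t(w_c(\xi))$ is binomial with parameters $n$ and $1/2$. By Hoeffding's inequality, it is at most $M/32\leq n/4$ with probability at most $e^{-n/8}\leq e^{-M/64}$. So the probability that $|\mathcal C|\leq2M$ and (c) fails is at most $e^{-M/128}\leq128/M$.

(d) By the Mecke formula, this condition fails with probability at most $\bar\rho\,(2/L)^d$.

(e) By the induction hypothesis, the sum has mean at most $4^{1-k}(2L)^d=D/4$. Its terms have second moment at most $C\lambda^{5/2}$, and terms at sup-distance greater than $4L_{k-1}$ are independent. So (e) fails with probability at most
$$C\lambda^{5/2}L^dL_{k-1}^d/D^2\leq C\lambda^{5/2}16^k(L_{k-1}/L_k)^d.$$

Since $L_{k-1}/L_k\leq\lambda^{-8k}$, these bounds add up to
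$$\Prob(z\text{ is not }k\text{-good})\leq C\,16^k\lambda^{3-8k}.$$
The Cauchy--Schwarz inequality then gives $\E[N_k(z)]\leq C\,4^k\lambda^{11/4-4k}$. For $\lambda$ large, both bounds are at most $4^{-k}$ for every $k\geq1$.
\end{proof}

We now define a rule $\Dec_{k,z}(g,U)\in\Z_\kappa$ that estimates $\xi(U)$ from a guess $g$ for $\xi$. Here $g$ has locally finite support, and $U$ is a singleton or a cube contained in $z+[-L/4,L/2)^d$. Fix an enumeration of the functions $h:\R^d\to\Z_\kappa$ with finite support in $\mathbb Q^d$. Take the first $h$ with $|\supp h|\leq D$ such that
\begin{equation}\label{eq:test}
f_t(w_c(g+h))\neq\sigma(c)\quad\text{for at most $M/100$ readings }c=(x,t)\in\mathcal R.
\end{equation}
Each $c\in\mathcal R$ then votes for the sum of the entries of $w_c(g+h)$ over its cells that meet $U$. The rule returns the value that has a strict majority. It returns $0$ if there is no such $h$ or no such value. The rule is measurable, and it uses only the restriction of $g$ to $\Lambda$ and the points of $X$ in $J+I$.

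\begin{lem}\label{lem:decode}
Suppose that $z$ is $k$-good, that $g$ and $\xi$ differ at no more than $D$ points of $\Lambda$, and that no anchor outside $U$ is within sup-distance $1/L$ of $U$. Then $\Dec_{k,z}(g,U)=\xi(U)$.
\end{lem}

\begin{proof}
The hyperplanes that bound the cells of the readings in $\mathcal R$ cut $\R^d$ into finitely many half-open boxes. Move each point mass of $(\xi-g)\cara\Lambda$ to a rational point of the same box. The resulting function $h$ has $|\supp h|\leq D$ and $w_c(g+h)=w_c(\xi)$ for all $c\in\mathcal R$. By (b), only spoiled readings can be counted in \eqref{eq:test} for this $h$. By (a), it passes the test. So the rule does select some function.

Let $h$ now denote the selected function, and put $h'=(g-\xi)\cara\Lambda+h$. Then $|\supp h'|\leq2D$, and $w_c(g+h)=w_c(\xi+h')$ for $c\in\mathcal R$. A check of $\mathcal C$ with $f_t(w_c(\xi+h'))\neq f_t(w_c(\xi))$ is either spoiled or counted in \eqref{eq:test}. There are thus at most $M/50<M/32$ such checks. By (c), we have $w_c(h')\neq0$ for fewer than $M/8$ checks of $\mathcal C$.

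Every other check of $\mathcal C$ votes for $\xi(U)$, because its cells that meet $U$ cover $U$ and contain no anchor outside $U$. By (a), there are more than $3M/8$ such votes, and at most $M/8+M/100$ other votes.
\end{proof}

\subsection{Proof of the main theorem and consequences}

\begin{proof}[Proof of Theorem \ref{th:main}]
Carry out the construction with some $R'\in(R,2)$ in place of $R$. The general properties of $X$ were checked in Section \ref{sec:construction}. Since $n(R/R')^n$ is bounded, Lemma \ref{lem:cumulants} gives (i).

\medskip
For (ii), let $C_0$ be the sum in (i) and let $W=A\cup B$. We have
$$\|S_A\|_R+\|S_B\|_R+\|S^\times\|_R=\|S_W\|_R\leq C_0(p+q),$$
and \eqref{eq:cross} gives $\|S^\times\|_R\leq C_0pe^{-r}$. From \eqref{eq:factor} and from \eqref{eq:expmom} respectively, we deduce that
$$\|G_W-G_AG_B\|_R\leq C_0p\,e^{C_0(p+q)-r}\qquad\text{and}\qquad\|G_W-G_AG_B\|_{4/R}\leq2e^{C_1(p+q)}$$
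for some constant $C_1$. The Cauchy--Schwarz inequality gives $\|F\|_2^2\leq\|F\|_R\|F\|_{4/R}$ for every series $F$, and (ii) follows.

\medskip
For (iii) and (iv), we first decode the marks one scale after another. Put $\xi_0=0$. For $k\geq1$, put $\xi_k=0$ outside $X$, and
$$\xi_k(y)=\Dec_{k,z}(\xi_{k-1},\{y\})\qquad\text{for }y\in X\cap I_z.$$
By induction, the restriction of $\xi_k$ to $I_z$ is a function of the points of $X$ within sup-distance $2L_k$ of $z$. We claim that $\xi_k$ and $\xi$ differ at no more than $N_k(z)$ points of $I_z$. This is clear for $k=0$. It is also clear if $z$ is not $k$-good, since both functions are supported in $X^+$. If $z$ is $k$-good, then the induction hypothesis and conditions (d) and (e) allow us to apply Lemma \ref{lem:decode}, which shows that $\xi_k=\xi$ on $I_z$.

Next we decode across a hole. Let
$$B_k=\{x\in\R^d:L_{k-1}<\|x\|_\infty\leq2L_k\}.$$
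Let $g_k$ be equal to $\xi_{k-1}$ on the cubes $I_{z'}$ with $\|z'\|_\infty>3L_{k-1}$, and to $0$ on the other cubes. For a fixed cube $U$ and $k$ large, put
$$\hat\xi_k(U)=\Dec_{k,0}(g_k,U).$$
With $z=0$, the restriction of $g_k$ to $\Lambda$ is a function of $X\cap B_k$, and $J+I\subset B_k$. So $\hat\xi_k(U)$ is $\F(B_k)$-measurable.

By Lemma \ref{lem:good}, the origin is $k$-good with probability tending to $1$. In that case, the number of points of $\Lambda$ where $g_k\neq\xi$ is at most $D/2$ plus the number of anchors in the $(6L_{k-1}+1)^d$ discarded cubes. By Markov's inequality, this number of anchors exceeds $D/2$ with probability $O(4^k(L_{k-1}/L_k)^d)$, which tends to $0$. The probability that an anchor outside $U$ is within sup-distance $1/L_k$ of $U$ also tends to $0$. Lemma \ref{lem:decode} therefore gives
\begin{equation}\label{eq:recover}
\Prob\big(\hat\xi_k(U)=\xi(U)\big)\underset{k\to\infty}{\longrightarrow}1.
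\end{equation}

Along a subsequence, $\hat\xi_k(U)$ is almost surely eventually equal to $\xi(U)$. Hence $\xi(U)$ agrees almost surely with a tail-measurable variable. The values $\xi(U)$, for $U$ a dyadic cube, determine the set $Y=\{y:\xi(y)\neq0\}$. This set is contained in $X$ and is a Poisson process of intensity $1-1/\kappa\geq1/2$, which proves (iii).

\medskip
For (iv), let $A=[0,p^{1/d})^d$, and divide $A$ into $j^d$ equal half-open cubes $U_i$. Consider the following event for a configuration in $A$ and a configuration in $B_k$: the second configuration gives $\hat\xi_k(U_i)\neq0$ for some $i$, and for the least such $i$ the first configuration has a point in $U_i$. For $(X\cap A,X'\cap B_k)$, this event has probability at most $\bar\rho\,p/j^d$. For $(X\cap A,X\cap B_k)$, it occurs as soon as all the estimates are correct and some $\xi(U_i)$ is non-zero. By \eqref{eq:recover},
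$$\liminf_{k\to\infty}\beta(\F(A),\F(B_k))\geq\Prob\big(\xi(U_i)\neq0\text{ for some }i\big)-\bar\rho\,p/j^d.$$
As $j\to\infty$, the right-hand side tends to $\Prob(Y\cap A\neq\emptyset)\geq1-e^{-p/2}$.

Given a large $r$, let $k$ be the least integer with $L_{k-1}\geq r+p^{1/d}+1$. Then $\dist(A,B_k)>r$. Moreover $L_{k-2}<r+p^{1/d}+1$ and $\log L_k/\log L_{k-2}\to1$, so $\mu(B_k)\leq(4L_k)^d\leq r^{d+\varepsilon}$ for $r$ large. This proves the first part of (iv). The second part follows because $\beta_{p,\infty}$ is non-increasing.
\end{proof}

Theorems \ref{th:upper} and \ref{th:main} together locate the threshold for strong Brillinger mixing.

\begin{cor}\label{cor:threshold}
Let $d\geq1$. If $a<1/2$, every stationary point process on $\R^d$ that satisfies \eqref{eq:SB} has a trivial tail, and $\beta_{p,\infty}(r)\to0$ for all $p>0$. If $a>1/2$, some stationary point process on $\R^d$ satisfies \eqref{eq:SB}, has a non-trivial tail, and has $\inf_r\beta_{p,\infty}(r)>0$ for all $p>0$.
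\end{cor}

\begin{proof}
For $a<1/2$ we have $\sum_nn(2a)^n<\infty$, so Theorem \ref{th:upper} applies. For $a>1/2$, Theorem \ref{th:main} with $R=1/a$ gives a process with $\tau_n\leq C_0a^nn!$. Dilating space by a factor $s$ multiplies every $\tau_n$ by $s^{-d}$, which removes the constant $C_0$. The dilation changes only the constants in the other properties.
\end{proof}

The example also limits what can be gained in finite volume. By (ii), inequality \eqref{eq:poinas} gives $\beta_{p,q}(r)\leq e^{C(p+q)-r/2}$. By (iv), no bound of the form $C\exp(C(p+q)^\theta-cr)$ with $c>0$ and $\theta<1/d$ is valid for the same process. So the dependence on the volumes cannot be made polynomial in any dimension, and on the line the power $1$ of $p+q$ in the exponent is optimal.

The long-range dependence of $X$ is fragile. Keeping each point independently with probability $R/2$ multiplies $\gamma_n$ by $(R/2)^n$. By (i) and Theorem \ref{th:upper}, the thinned process satisfies $\beta_{p,\infty}(r)\leq C_0pe^{-r}$, although the deleted proportion $1-R/2$ can be chosen as small as we wish. We do not know which side of Corollary \ref{cor:threshold} the value $a=1/2$ belongs to.

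\begin{thebibliography}{99}

\bibitem{BDS} R.~M. Burton, M. Denker, M. Smorodinsky, Finite state bilaterally deterministic strongly mixing processes, Israel J. Math. 95 (1996) 115--133.

\bibitem{Cover} T.~M. Cover, A proof of the data compression theorem of Slepian and Wolf for ergodic sources, IEEE Trans. Inform. Theory 21 (1975) 226--228.

\bibitem{DVJ} D.~J. Daley, D. Vere-Jones, An Introduction to the Theory of Point Processes, Vol.~I, 2nd ed., Springer, 2003.

\bibitem{H16} L. Heinrich, On the strong Brillinger-mixing property of $\alpha$-determinantal point processes and some applications, Appl. Math. 61 (2016) 443--461.

\bibitem{H18} L. Heinrich, Brillinger-mixing point processes need not to be ergodic, Statist. Probab. Lett. 138 (2018) 31--35.

\bibitem{HP} L. Heinrich, Z. Pawlas, Absolute regularity and Brillinger-mixing of stationary point processes, Lith. Math. J. 53 (2013) 293--310.

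\bibitem{KL} M.~A. Klatt, G. Last, On strongly rigid hyperfluctuating random measures, arXiv:2008.10907.

\bibitem{KP} R. Koteck\'y, D. Preiss, Cluster expansion for abstract polymer models, Comm. Math. Phys. 103 (1986) 491--498.

\bibitem{LeCam} L. Le Cam, An approximation theorem for the Poisson binomial distribution, Pacific J. Math. 10 (1960) 1181--1197.

\bibitem{Luby} M. Luby, LT codes, in: Proc. 43rd IEEE Symposium on Foundations of Computer Science, 2002, pp. 271--280.

\bibitem{OW} D.~S. Ornstein, B. Weiss, Every transformation is bilaterally deterministic, Israel J. Math. 21 (1975) 154--158.

\bibitem{Poinas} A. Poinas, A bound of the $\beta$-mixing coefficient for point processes in terms of their intensity functions, Statist. Probab. Lett. 148 (2019) 88--93; arXiv:1806.05910.

\bibitem{PDL} A. Poinas, B. Delyon, F. Lavancier, Mixing properties and central limit theorem for associated point processes, Bernoulli 25 (2019) 1724--1754.

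\bibitem{Ruelle} D. Ruelle, Statistical Mechanics: Rigorous Results, Benjamin, 1969.

\bibitem{Ueltschi} D. Ueltschi, Cluster expansions and correlation functions, Mosc. Math. J. 4 (2004) 511--522; arXiv:math-ph/0304003.

\end{thebibliography}

\end{document}
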